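\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\cchoice}{c_{\mathrm{choice}}}
\newcommand{\cunify}{c_{\mathrm{unify}}}
\newcommand{\pr}{\mathit{part}}
\newcommand{\com}{\mathit{com}}
\newcommand{\unc}{\mathit{unc}}
\newcommand{\core}{\mathit{core}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\run}{\mathit{run}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Suf}{\mathit{Suf}}
\newcommand{\Sum}{\mathit{Sum}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{Lower bounds for the construction of optimal factoring automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
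Unification factoring speeds up logic programs by placing $n$ given strings of
length~$m$, in their given order, at the leaves of a smallest trie-like tree,
called an optimal factoring automaton. Erlebach and Papadopoulos
[arXiv:2404.02354] construct such a tree in $O(n^2m)$ time.
We show that finding a maximum-weight triangle in an $N$-vertex graph with
integer weights in $[-N,N]$ reduces to a single unweighted instance over the
binary alphabet with $n,m=\tO(N)$. A near-linear algorithm for factoring automata
would thus find such a triangle in $\tO(N^2)$ time.
We also give an algorithm with running time $O(nm\min\{n,m\})$ and show that it is
nearly optimal in two senses. First, unless the Boolean matrix multiplication
conjecture fails, no combinatorial algorithm is polynomially faster, for any fixed
polynomial relation between $n$ and~$m$. Second, with no unproven assumption,
dynamic programs built from minima and sums need
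$\Omega(nm\min\{n,m\}/\log^2m)$ minima for the weighted problem over an unbounded
alphabet, whenever $m$ and $n/\log m$ exceed a constant.
\end{abstract}

\section{Introduction}
A Prolog system tries the rules of a predicate in the order in which they were
written, and much of the work spent on one rule head is often repeated for the
next. \emph{Unification factoring} shares this work between consecutive rules.
Dawson et al.~\cite{dawson} showed that the best way of sharing it is the solution
of a problem about strings and trees. Our subject is the time complexity of that
problem, and their article explains its role in logic programming.

Let $\calS=(S_1,\ldots,S_n)$ be a tuple of strings of length~$m$.
A \emph{factoring automaton} (FA) for $\calS$ is an ordered rooted tree with $n$
leaves, each at depth~$m$. Every inner node tests one of the $m$ positions, and
every root-to-leaf path tests each position once. If a node on the path to the
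$i$-th leaf tests position~$k$, then the next edge of that path carries the $k$-th
character of~$S_i$. Neighbouring edges below the same node must carry different
characters. The \emph{optimal factoring automaton (OFA) problem} asks for a FA with
as few edges as possible. In the \emph{weighted} OFA problem, a node that tests $k$
and has two or more children costs $\cchoice(k)\ge0$, an edge with character $c$
below a node that tests $k$ costs $\cunify(k,c)\ge0$, and the total cost is to be
minimized.

Dawson et al.~\cite{dawson} solved both problems in $O(n^2m(n+m))$ time.
Erlebach and Papadopoulos~\cite{ep} reduced the time to $O(n^2m)$, with
$O(n^2+nm)$ space. Since the input has size $nm$, the question left by their work
is whether the last factor of $n$ can be removed too. We know of no earlier
superlinear lower bound, conditional or otherwise. The NP-completeness result of
Comer and Sethi~\cite{comer} concerns tries whose leaves may be reordered, and it
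does not apply here.

Our main result is a reduction from the maximum-weight triangle problem that
preserves the exponent of the running time. A graph with $N$ vertices and integer
weights in $[-N,N]$ is turned into $O(N\log N)$ binary strings of length
$O(N\log^2N)$, and the largest weight of a triangle can be read off the size of an
optimal FA (Theorems~\ref{thm:reduction} and~\ref{thm:exponent}). With the weighted
OFA problem as the target, all polynomially bounded integer weights are allowed.
A near-linear OFA algorithm would therefore give running time $\tO(N^2)$ for the
triangle problem. For comparison, the first truly subcubic algorithm for that
problem is very recent and is due to Alman and Vassilevska Williams~\cite{av}, and
the subsequent work of Bringmann and Gorbachev~\cite{bg} gives $\tO(N^{2.979})$.
The classical $\tO(UN^\omega)$ algorithm for weights bounded by~$U$~\cite{agm},
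where $\omega$ is the matrix multiplication exponent, does not help when $U=N$.

For two classes of algorithms we determine the complexity up to lower-order
factors. We give an algorithm for both problems that takes $O(nm\min\{n,m\})$ time
and $O(nm)$ space (Theorem~\ref{thm:algo}), and we prove two lower bounds.
\begin{itemize}
\item Under the Boolean matrix multiplication (BMM) conjecture, no combinatorial
algorithm improves on this time by a polynomial factor. This holds for unweighted
binary instances with $m=\lceil n^\gamma\rceil$, for each fixed $\gamma>0$
(Theorem~\ref{thm:bmm}).
\item Unconditionally, dynamic programs built from minima and sums need
$\Omega(nm\min\{n,m\}/\log^2m)$ minima for the weighted problem over an alphabet of
size~$n$, provided that $m$ and $n/\log m$ exceed a constant
(Theorem~\ref{thm:dp}). This remains true if the program is tailored to the
strings and additions are free.
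\end{itemize}
In both senses, the algorithm of Erlebach and Papadopoulos is nearly optimal for
$m\ge n$.

The reduction has to store $N^2$ weights in $\tO(N^2)$ bits, and an unweighted
instance contains no numbers. Moreover, every position is both a test that the
FA may use and a unit of cost, so a position added for one purpose also affects the
other. We write the weights in binary into the pattern of equalities between
consecutive strings. We then calculate the side effects exactly and cancel them by
adjusting the numbers written. Storing differences of weights, so that sums
telescope, is a familiar device; see, for example, the reduction to tree edit
distance by Bringmann et al.~\cite{bgmw}. For the unconditional bound we combine
our construction with methods for monotone circuits due to Schnorr~\cite{schnorr},
Jerrum and Snir~\cite{js}, and Gashkov (see~\cite{gs}).

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:dawson} restates
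the known recurrence in the form that we need. The reduction is given in
Section~\ref{sec:reduction}, the unconditional lower bound in Section~\ref{sec:dp},
and the algorithm in Section~\ref{sec:algo}. Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}
We write $[x]=\{1,\ldots,x\}$, and $\tO$ hides polylogarithmic factors. Running
times refer to a word RAM in which each cost fits into a word.

Our notation for strings follows~\cite{ep}. The $k$-th character of $S_i$ is
$S_i[k]$. For $i\le i'$, the set of positions in which $S_i,\ldots,S_{i'}$ all agree
is $\com(i,i')$, and $\unc(i,i')$ is its complement in~$[m]$. We let
$\com_w(i,i')=\sum_{k\in\com(i,i')}\cunify(k,S_i[k])$. A position $k$ divides
$S_i,\ldots,S_{i'}$ into \emph{runs}, the maximal groups of consecutive strings that
agree in position~$k$. The list of these runs, each given by its first and last
index, is $\pr(i,i',k)$. The unweighted problem is the case $\cchoice=0$,
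$\cunify=1$.

A FA exists if and only if consecutive strings are different, and we always assume
this. Strings that are not consecutive may be equal. If one prefers pairwise
distinct strings to a binary alphabet, one can give each run of each position its
own character, which does not change the optimal size.

It will be convenient to look at the spaces between the strings. For $b\in[n-1]$,
\emph{boundary} $b$ lies between $S_b$ and $S_{b+1}$. The \emph{agreement set} of
position $k$ is
\[
A_k=\{b\in[n-1] : S_b[k]=S_{b+1}[k]\}.
\]
Any sets $A_1,\ldots,A_m\subseteq[n-1]$ with empty intersection are the agreement
sets of a binary instance: start with the all-zero string, and flip bit $k$ at every
boundary outside~$A_k$. We therefore describe instances by their agreement sets.
An \emph{interval} is a set of consecutive boundaries.

The \emph{BMM conjecture} is equivalent to the statement that no combinatorial
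algorithm detects a triangle in an $N$-vertex graph in $O(N^{3-\eta})$ time for a
constant $\eta>0$~\cite{vw}; see~\cite{clw} for recent progress. As usual,
`combinatorial' is an informal term that excludes methods such as fast matrix
multiplication. Our reductions are deterministic and use no such methods.

\section{The recurrence by Dawson et al.}
\label{sec:dawson}
Dawson et al.~\cite{dawson} proved the following; see also~\cite[Sections~3
and~4.2]{ep}. The minimum cost of a FA is $\com_w(1,n)+D(1,n)$, where $D(i,i)=0$
and, for $i<i'$,
\begin{equation}
\begin{split}
D(i,i')=\min_{k\in\unc(i,i')}\Big(&\cchoice(k)\\
&+\sum_{(j,j')\in\pr(i,i',k)}\big(\com_w(j,j')-\com_w(i,i')+D(j,j')\big)\Big).
\end{split}
\label{eq:dawson}
\end{equation}
Erlebach and Papadopoulos~\cite{ep} move the term $\com_w(i,i')$ out of the sum,
which lets them update the sum in constant time as $i'$ grows. We use the same
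separation, but we measure what a FA saves over storing each string on its own.

For the interval $I=\{i,\ldots,i'-1\}$, define the \emph{gain}
\[
G(I)=\sum_{j=i}^{i'}\com_w(j,j)-\com_w(i,i')-D(i,i').
\]
Then $G(\emptyset)=0$. If $I\neq\emptyset$, we also put $C(I)=\com_w(i,i')$.
We have $k\in\unc(i,i')$ exactly if $I\not\subseteq A_k$, and in this case we call
$k$ \emph{eligible} for~$I$. The list $\pr(i,i',k)$ has $|I\setminus A_k|+1$ runs,
and those with at least two strings correspond to the maximal intervals contained
in $I\cap A_k$. For $I\ne\emptyset$, Equation~(\ref{eq:dawson}) thus says that
$G(I)$ is the maximum, over all eligible~$k$, of
\begin{equation}
V(I,k)=|I\setminus A_k|\cdot C(I)-\cchoice(k)+\sum_{J}G(J),
\label{eq:gain}
\end{equation}
where $J$ ranges over these maximal intervals. In the unweighted problem, $C(I)$ is
the number of agreement sets that contain~$I$, and the optimal size is
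$nm-G([n-1])$.

In all our lower bounds $\cchoice=0$, and (\ref{eq:gain}) can then be read as
follows. A \emph{strategy} for $I$ picks an eligible position~$k$, \emph{cuts} the
boundaries in $I\setminus A_k$, earns $C(I)$ for each of them, and continues on each
remaining interval. Every boundary is cut exactly once, and $G(I)$ is the most that a
strategy can earn. In particular, $G(\{b\})=C(\{b\})$.

\section{A reduction from maximum-weight triangles}
\label{sec:reduction}
Section~\ref{sec:layout} describes a layout that will force an optimal strategy to
make three choices, one for each vertex of a triangle. Section~\ref{sec:main} fills
in the numbers and proves the reduction correct. Section~\ref{sec:weighted} treats
large weights, and Section~\ref{sec:shape} treats all polynomial relations between
$n$ and~$m$.

\subsection{Layout of the instance}
\label{sec:layout}
Let $p,q\ge1$ and $\ell\ge2$ be integers, and put $\lambda=4\ell+1$ and
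$n=8p\lambda+1$. We divide the set $W=[n-1]$ of all boundaries into $8p$
\emph{blocks} of $\lambda$ consecutive boundaries. From left to right they are named
\[
P_1,\ldots,P_{4p},\quad L_p,\ldots,L_1,\quad Q_1,\ldots,Q_p,\quad
M_p,\ldots,M_1,\quad R_1,\ldots,R_p.
\]
For $x,y\in[p]$, let $W_x$ be the union of all blocks from $L_x$ to $R_x$, and let
$W_{x,y}$ be the union of all blocks from $M_y$ to~$R_x$, the end blocks included.
So $W_x$ has $2x+2p$ blocks and $W_{x,y}$ has $x+y$ blocks. We call $W$, $W_x$ and
$W_{x,y}$ the \emph{windows}.

The second, fourth, \ldots, $4\ell$-th boundaries of a block are its \emph{slots}.
They receive the $2\ell$ \emph{types} $(h,e)\in\{0,\ldots,\ell-1\}\times\{0,1\}$ in
some fixed order. Let $d=\sum_{h=0}^{\ell-1}d_h2^h$ with $d_h\in\{0,1\}$. Position $k$
\emph{writes} $d$ in a block if $A_k$ meets that block in exactly the $\ell$ slots of
types $(h,d_h)$. It is \emph{blank} in the block if $A_k$ does not meet it.

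There are $2p+q$ \emph{main} positions. Each has a \emph{core}, which is contained in
its agreement set, and writes a number in each of the blocks listed below. It is
blank in all other blocks outside its core (see Fig.~\ref{fig:layout}).
\begin{center}
\begin{tabular}{lll}
position & core & blocks in which it writes\\ \hline
$X_x$ for $x\in[p]$ & $W_x$ & $P_1,\ldots,P_{4p-2x}$\\
$Y_y$ for $y\in[p]$ & $W_{p,y}$ & $L_1,\ldots,L_p$ and $Q_y,\ldots,Q_p$\\
$Z_z$ for $z\in[q]$ & $\emptyset$ & $M_1,\ldots,M_p$ and $R_1,\ldots,R_p$
\end{tabular}
\end{center}
All further positions are \emph{auxiliary}. The agreement set of an auxiliary
position consists of slots of a single type, and its core is empty. There will be
auxiliary positions for every type, so no boundary lies in all agreement sets.

\begin{figure}
\centering
\begin{tikzpicture}[xscale=0.95]
\fill[black!15] (0,1.6) rectangle (2.2,2.1);
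\fill[black!60] (4,1.6) rectangle (10,2.1);
\fill[black!15] (3,0.8) rectangle (5,1.3);
\fill[black!15] (5.8,0.8) rectangle (7,1.3);
\fill[black!60] (8,0.8) rectangle (11,1.3);
\fill[black!15] (7,0) rectangle (11,0.5);
\foreach \y in {0,0.8,1.6} \draw (0,\y) rectangle (11,\y+0.5);
\foreach \x in {3,5,7,9} \draw[dashed] (\x,-0.1)--(\x,2.7);
\node[left] at (0,1.85) {$X_x$};
\node[left] at (0,1.05) {$Y_y$};
\node[left] at (0,0.25) {$Z_z$};
\node at (1.5,2.45) {$P_1\cdots P_{4p}$};
\node at (4,2.45) {$L_p\cdots L_1$};
\node at (6,2.45) {$Q_1\cdots Q_p$};
\node at (8,2.45) {$M_p\cdots M_1$};
\node at (10,2.45) {$R_1\cdots R_p$};
\end{tikzpicture}
\caption{One main position of each kind. Cores are dark, blocks in which the position
writes are light, and blank blocks are white.}
\label{fig:layout}
\end{figure}

A window is contained in $A_k$ only if it is contained in the core $\core(k)$
of~$k$. The intersection of a window and a core is a window or empty. Every element
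of $A_k$ outside the core is a slot whose two neighbours are not in~$A_k$. Hence, if
$k$ is eligible for a window~$I$, Equation~(\ref{eq:gain}) becomes
\begin{equation}
V(I,k)=G(I\cap\core(k))+\sum_{B}\Big(|B\setminus A_k|\cdot C(I)
+\sum_{b\in B\cap A_k}C(\{b\})\Big),
\label{eq:yield}
\end{equation}
where $B$ ranges over the blocks of $I\setminus\core(k)$. We call the term for $B$
the \emph{yield} of~$B$.

\subsection{Reduction to the OFA problem}
\label{sec:main}
Let $U\ge1$. We are given integers $w_1(x,y)$, $w_2(y,z)$ and $w_3(x,z)$ in $[0,U]$
for $x,y\in[p]$ and $z\in[q]$, and we seek the maximum of
\[
w(x,y,z)=w_1(x,y)+w_2(y,z)+w_3(x,z).
\]
We set $w_1(0,y)=w_2(0,z)=w_3(0,z)=0$. Let $\ell$ be the least positive integer with
\[
H:=2^\ell\ \ge\ 8(\lambda p+q+U),\qquad\text{where }\lambda=4\ell+1.
\]
Then $\ell\ge9$, $\ell=O(\log(p+q+U))$ and $H=O(\ell p+q+U)$. We abbreviate
$\kappa=\lambda-\ell$, $E=\ell H+H/2$, $\bar x=p+1-x$ and $\bar y=p+1-y$, and we
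define
\begin{align*}
\varphi(x,y)&=(x+y)\big(E+\kappa(\bar x+\bar y)\big),\\
\psi(x)&=(2x+p+1)(E+\kappa\bar x)+(p-1)\lambda\bar x,\\
\rho(x)&=\psi(x)-(2x+p+1)E.
\end{align*}
Note that $0\le\rho(x)\le4\lambda p^2$.

Every number written has the form $H/2+\delta$, with the following \emph{offsets}
$\delta$.
\begin{itemize}
\item $Z_z$ has offset $w_2(y,z)-w_2(y-1,z)$ in $M_y$ and offset
$w_3(x,z)-w_3(x-1,z)$ in~$R_x$.
\item $Y_y$ has offset $w_1(x,y)-w_1(x-1,y)-\kappa\bar y$ in $L_x$ and offset
$-\kappa y$ in each of $Q_y,\ldots,Q_p$.
\item The offsets of $X_x$ are integers in $[-2\lambda p,0]$ with sum $-\rho(x)$.
Such integers exist because $X_x$ writes in at least $2p$ blocks.
\end{itemize}
In all cases $|\delta|\le U+2\lambda p<H/2$, so $\ell$ bits suffice.

Next we choose the auxiliary positions. For a slot $b$, let $\nu(b)\le2p+q\le H$ be
the number of main positions whose agreement set contains~$b$. For each type $(h,e)$
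we create $2H$ auxiliary positions. The agreement set of the $j$-th one consists of
the slots $b$ of that type with $j\le H+e2^h-\nu(b)$. As a result,
\[
C(\{b\})=H+e2^h\qquad\text{for every slot $b$ of type $(h,e)$,}
\]
and the slots that spell a number $d$ have total value $\ell H+d$. This completes the
instance. It has $m=2p+q+4\ell H$ positions and can be produced in $O(nm)$ time.

Counting cores gives
\[
C(W)=0,\qquad C(W_x)=\bar x,\qquad C(W_{x,y})=\bar x+\bar y.
\]
So $\lambda C(I)\le H$ for every window~$I$, and the yield of a block
in~(\ref{eq:yield}) is
\begin{itemize}
\item exactly $E+\delta+\kappa C(I)$, and hence at least $\ell H$, if $k$ writes
there with offset~$\delta$;
\item exactly $\lambda C(I)$, and hence at most $H$, if $k$ is blank there;
\item at most $\lambda C(I)+2H$, and hence at most $3H$, if $k$ is auxiliary.
\end{itemize}
We now compute the gains of the windows, beginning with the smallest.

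\paragraph{The windows $W_{x,y}$.} We prove by induction on $x+y$ that
\begin{equation}
G(W_{x,y})=\varphi(x,y)+\max_{z}\big(w_2(y,z)+w_3(x,z)\big).
\label{eq:inner}
\end{equation}
Position $Z_z$ writes in all $x+y$ blocks of $W_{x,y}$ and its offsets telescope, so
\[
V(W_{x,y},Z_z)=\varphi(x,y)+w_2(y,z)+w_3(x,z).
\]
It remains to show that every other eligible position has value at most
$\varphi(x,y)$. An auxiliary position has value at most $3H(x+y)\le\varphi(x,y)$.
The other eligible positions are $X_{x-d}$ and $Y_{y-d}$ with $d\ge1$. Each of them is
blank in $d$ blocks of the window and leaves $W_{x-d,y}$ or $W_{x,y-d}$. Now
$\varphi(x,y)=s(E+\kappa(2p+2-s))$ with $s=x+y\le2p$, and passing from $s$ to $s-1$
lowers this expression by
\[
E+\kappa(2p+3-2s)\ \ge\ E-2\kappa p\ \ge\ 8H.
\]
By induction, the value of such a position is at most
$\varphi(x,y)-8dH+2U+dH<\varphi(x,y)$. This proves~(\ref{eq:inner}).

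\paragraph{The windows $W_x$.} We prove by induction on $x$ that
\begin{equation}
G(W_x)=\psi(x)+\max_{y,z}w(x,y,z).
\label{eq:middle}
\end{equation}
Position $Y_y$ leaves the window $W_{x,y}$. In the rest of $W_x$ it writes in the
$x+\bar y$ blocks $L_1,\ldots,L_x,Q_y,\ldots,Q_p$, with offsets that add up to
$w_1(x,y)-\kappa\bar y(x+y)$. It is blank in the $p-1$ blocks
$Q_1,\ldots,Q_{y-1},M_{y+1},\ldots,M_p$. Using~(\ref{eq:inner}) and $y+\bar y=p+1$,
we get
\begin{align*}
V(W_x,Y_y)&=G(W_{x,y})+(x+\bar y)(E+\kappa\bar x)+(p-1)\lambda\bar x\\
&\qquad+w_1(x,y)-\kappa\bar y(x+y)\\
&=\psi(x)+\max_z w(x,y,z).
\end{align*}
Three other kinds of positions are eligible, and none of them does better.
\begin{itemize}
\item An auxiliary position has value at most $3H(2x+2p)\le\psi(x)$.
\item Position $X_{x-d}$ with $d\ge1$ is blank in $2d$ blocks and leaves $W_{x-d}$.
For $2\le j\le p$ we have
\[
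\psi(j)-\psi(j-1)\ \ge\ 2E-\kappa(2j+p-1)-(p-1)\lambda\ \ge\ 2E-4\lambda p\ \ge\ 17H.
\]
By induction, its value is at most $\psi(x)-17dH+3U+2dH<\psi(x)$.
\item Position $Z_z$ is no better than~$Y_p$. In each block of
$W_x\setminus W_{x,p}$, position $Z_z$ is blank, while $Y_p$ is blank or writes and
so has at least the same yield. The blocks of $W_{x,p}$ contribute at most
$V(W_{x,p},Z_z)\le G(W_{x,p})$ to $V(W_x,Z_z)$, because $C(W_x)\le C(W_{x,p})$.
\end{itemize}
This proves~(\ref{eq:middle}).

\paragraph{The window $W$.} As $C(W)=0$, blank blocks yield nothing, and
\[
V(W,X_x)=G(W_x)+(4p-2x)E-\rho(x)=(5p+1)E+\max_{y,z}w(x,y,z).
\]
Any other position $k$ is eligible for $W_p$ and has its core inside~$W_p$. It yields
at most $2H$ in each of $P_1,\ldots,P_{4p}$. Since $C(W)\le C(W_p)$, we obtain
\[
V(W,k)\ \le\ V(W_p,k)+8pH\ <\ G(W_p)+2p\ell H\ \le\ V(W,X_p).
\]
Hence $G(W)=(5p+1)E+\max_{x,y,z}w(x,y,z)$. With $T=nm-(5p+1)E$, we have proved the
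following.

\begin{theorem}
\label{thm:reduction}
Given a complete tripartite graph with parts of sizes $p$, $p$ and $q$ and integer
edge weights in $[0,U]$, one can construct in $O(nm)$ time a tuple of $n=O(\ell p)$
binary strings of length $m=O(\ell(\ell p+q+U))$, where $\ell=O(\log(p+q+U))$, whose
optimal FA has size $T-w^*$. Here $w^*$ is the maximum weight of a triangle, and $n$,
$m$ and $T$ are explicit functions of $p$, $q$ and~$U$.
\end{theorem}

\subsection{Adaptation to the weighted OFA problem}
\label{sec:weighted}
A large value of $U$ makes the strings long only because there are many auxiliary
positions. The auxiliary agreement sets for one type are nested subsets of $8p$
slots, so at most $8p+1$ of them are distinct. In the weighted problem we keep one
position for each distinct set and let $\cunify$ be its multiplicity. The
multiplicities are found by sorting the numbers~$\nu(b)$. Main positions have
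$\cunify=1$, and $\cchoice=0$ throughout. This changes neither the values $C(I)$ nor
the available agreement sets, so all gains stay the same. The strings now have length
$O(\ell p+q)$.

An arbitrary $N$-vertex graph with weights in $[-U,U]$ fits
Theorem~\ref{thm:reduction} with $p=q=N$ and weight bound~$7U$. We take three copies
of the vertex set, add $6U$ to the weight of each edge, and give weight $0$ to all
other pairs. Triangles of the graph then weigh at least $15U$, and all other triples
weigh at most~$14U$. This gives our second theorem.

\begin{theorem}
\label{thm:exponent}
Let $\alpha\ge2$. If the optimal FA size for at most $n$ binary strings of length at
most $n$ can be computed in $O(n^\alpha)$ time, then the maximum weight of a triangle
in an $N$-vertex graph with integer weights in $[-N,N]$ can be computed in
$\tO(N^\alpha)$ time. If the assumption holds for the weighted OFA problem with
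polynomially bounded integer costs, then the conclusion holds for all polynomially
bounded integer weights.
\end{theorem}

\subsection{Instances of arbitrary shape}
\label{sec:shape}
To cover the case $n>m$, we join several instances. Take $r$ instances with the same
number of positions and with $\cchoice=0$. Let the $i$-th have $n_i$ strings and gain
function~$G_i$. We list their boundaries one instance after the other, with one new
boundary, a \emph{separator}, between consecutive instances. The agreement set of each
old position is the union of its agreement sets in the $r$ instances. We add one new
position $k_0$ whose agreement set consists of all boundaries except the separators.
Each of its edges costs $\theta\ge0$, where $\theta=1$ in the unweighted problem.

For an interval $I$ of the joined instance, let $I_i$ be its part in the $i$-th
instance. We claim that
\begin{equation}
G(I)=\sum_{i=1}^r\big(G_i(I_i)+\theta|I_i|\big).
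\label{eq:join}
\end{equation}
If $I$ contains no separator, then $k_0$ is never eligible and adds $\theta$ to the
earnings for every boundary, so (\ref{eq:join}) holds. If $I$ contains a separator,
then $C(I)=0$, and $V(I,k_0)$ is the right-hand side of~(\ref{eq:join}). For an old
position~$k$, the intervals that it leaves inside $I_i$ have total gain at most
$G(I_i)$. This is trivial if $I_i\subseteq A_k$ and follows from~(\ref{eq:gain})
otherwise. So $V(I,k)\le V(I,k_0)$, which proves the claim. We can also enlarge an
instance at will. Joining instances that consist of one string increases $n$, and
adding a position in which all strings agree increases $m$ and raises the optimal
size by one.

Now fix $\gamma>0$ and $0<\varepsilon<1$, and write $\mu=\min\{n,m\}$. Suppose that
the optimal size for $n$ binary strings of length $m=\lceil n^\gamma\rceil$ can be
found in $O((nm\mu)^{1-\varepsilon})$ time. To detect a triangle in an $N$-vertex
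graph with $N$ large, put
\[
n=\lceil N^{1/(1+\gamma)}\rceil,\qquad p=\lfloor\mu/\log^3N\rfloor,\qquad
q=\lfloor m/\log^3N\rfloor.
\]
As in~\cite{vw}, we split three copies of the vertex set into groups, here of sizes
$p$, $p$ and~$q$, filling up with isolated vertices. This gives $O(N^3/(p^2q))$
subproblems. In each of them, edges get weight~$1$ and non-edges weight~$0$. We add
one vertex to each part, give weight $1$ to two of the three pairs of new vertices,
and give weight $0$ to all other new pairs. The maximum triangle weight is then $3$ if
the subproblem contains a triangle of the graph, and $2$ otherwise.

Theorem~\ref{thm:reduction} turns each subproblem into $n_0=O(p\log N)$ strings of
length $O(q\log^2N)$. For large $N$, we have $n_0\le n$ and the length is less
than~$m$. We join $r=\lfloor n/n_0\rfloor$ of these instances at a time, repeating a
subproblem to fill the last group, and enlarge the result to exactly $n$ strings of
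length~$m$. By~(\ref{eq:join}), its optimal size reveals the sum of the $r$ maximum
weights. This sum exceeds $2r$ exactly if one of the subproblems contains a triangle.

There are $O(N^3/(p^2qr))=\tO(N^3/(nm\mu))$ joined instances, and each is built in
$O(nm)$ time. The total time is therefore
$\tO(N^3/\mu+N^3/(nm\mu)^\varepsilon)$. Since $\mu=N^{\Omega(1)}$, we arrive at the
following theorem.

\begin{theorem}
\label{thm:bmm}
Let $\gamma>0$ and $\varepsilon>0$ be fixed. Unless the BMM conjecture fails, no
combinatorial algorithm computes the optimal FA size for $n$ binary strings of length
$m=\lceil n^\gamma\rceil$ in $O((nm\min\{n,m\})^{1-\varepsilon})$ time.
\end{theorem}

\section{An unconditional lower bound for dynamic programs}
\label{sec:dp}
Fix a tuple $\calS$. A \emph{$(\min,+)$ program} for $\calS$ takes the numbers
$\cchoice(k)$ and $\cunify(k,c)$ as inputs and computes a sequence of values. Each
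value is the minimum of two sums of inputs and earlier values, where a sum may be
empty or contain repetitions. The output is one more such sum, and it must equal the
minimum cost of a FA for all non-negative real inputs. This is the usual model of pure
dynamic programming~\cite{jukna}, except that we count only the minima.

Recurrence~(\ref{eq:dawson}) is such a program, because
$\com_w(j,j')-\com_w(i,i')$ is a sum of inputs. The model thus covers the algorithms
of~\cite{dawson} and~\cite{ep}, as well as that of Section~\ref{sec:algo}, since their
subtractions serve only to evaluate this recurrence faster.

\subsection{The instance}
We use the layout of Section~\ref{sec:layout} with $p\le q$. For $j\in[q]$, let
$\sigma(j)=j+(2q+1)j^2$. The number $\sigma(j)+\sigma(j')$ determines $j+j'$ and
$j^2+j'^2$, and hence the multiset $\{j,j'\}$. Let $\ell$ be least with
$2^\ell>\sigma(q)$. In every block in which they write, $X_x$ writes~$0$, $Y_y$ writes
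$\sigma(y)$, and $Z_z$ writes $\sigma(z)$. There is one auxiliary position for each
type, and its agreement set contains all slots of that type. Each run of each position
gets its own character.

For a slot $b$, let $c_b=\cunify(k,S_b[k])$, where $k$ is the auxiliary position for
the type of~$b$. We treat the $c_b$ as variables and set all other costs to zero. Then
$C(\{b\})=c_b$ for each slot~$b$, and $C(I)=0$ for all other non-empty intervals.
Given a strategy for $W$, let $\chi_b=1$ if it cuts slot $b$ in the interval $\{b\}$,
and let $\chi_b=0$ otherwise. As $\sum_j\com_w(j,j)=2\sum_bc_b$, the minimum cost of a
FA is the minimum of $\sum_b(2-\chi_b)c_b$ over all strategies.

Let us find the optimal strategies when $c$ is the all-ones vector~$\one$.
In~(\ref{eq:yield}), a block then yields $\ell$ if the position writes in it, $0$ if
the position is blank, and $1$ if the position is auxiliary. Proceeding by induction
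as before, we get the following values.
\begin{itemize}
\item On $W_{x,y}$, each $Z_z$ has value $\ell(x+y)$. The positions $X_{x-d}$ and
$Y_{y-d}$ have value $\ell(x+y-d)$, and auxiliary positions have value $x+y$.
\item On $W_x$, each $Y_y$ has value $\ell(2x+p+1)$. The values of $X_{x-d}$, of $Z_z$
and of auxiliary positions are $\ell(2x-2d+p+1)$, $\ell(x+p)$ and $2x+2p$.
\item On $W$, each $X_x$ has value $\ell(5p+1)$. The values of $Y_y$, of $Z_z$ and of
auxiliary positions are $\ell(3p+1)$, $2\ell p$ and~$8p$.
\end{itemize}
Since $\ell\ge2$, the first value in each case is strictly larger than the others. So
the optimal strategies are those that pick some $X_x$, then some $Y_y$, and then
some~$Z_z$. The resulting vector $\chi(x,y,z)$ marks the slots that spell $0$ in
$P_1,\ldots,P_{4p-2x}$, that spell $\sigma(y)$ in $L_1,\ldots,L_x,Q_y,\ldots,Q_p$, and
that spell $\sigma(z)$ in $M_1,\ldots,M_y,R_1,\ldots,R_x$.

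We claim that $\chi(x,y,z)+\chi(x',y',z')$ determines the two triples up to their
order. For each block, this sum shows how many numbers are spelled there and what they
add up to. The counts in $L_1,\ldots,L_p$ give the multiset $\{x,x'\}$, block $L_1$
gives $\{y,y'\}$, and block $R_1$ gives $\{z,z'\}$. It remains to match these up. If
$x<x'$, then $L_{x'}$ holds only $\sigma(y')$ and $R_{x'}$ holds only $\sigma(z')$. If
$x=x'$ and $y<y'$, then $M_{y'}$ holds only $\sigma(z')$. If $x=x'$ and $y=y'$, there
is nothing to match. Up to symmetry these are all cases, so the claim holds.

It follows that $\calF=\{2\cdot\one-\chi(x,y,z) : x,y\in[p],\,z\in[q]\}$ has $p^2q$
elements and is a \emph{Sidon set}:
\begin{equation}
\text{for each vector $d\ne0$, at most one $f\in\calF$ satisfies $f+d\in\calF$.}
\label{eq:sidon}
\end{equation}
Indeed, for two such vectors $f$ and $f'$ we have $f+(f'+d)=f'+(f+d)$, and the claim
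forces $f=f'$.

Finally, we join $r$ copies of this instance as in Section~\ref{sec:shape}, with
$\theta=0$ and with separate characters and variables for each copy.
By~(\ref{eq:join}), the minimum costs of the copies add up. Hence the minimum cost of
the joined instance is $\min_{f\in\calF^r}\langle f,c\rangle$ for all $c$ in a
neighbourhood of~$\one$.

\subsection{Counting the minima}
A program in the variables $c_b$ \emph{produces} a finite set $\calB$ of integer
vectors. To obtain them, expand the output into a formula, choose one operand at each
occurrence of a minimum, and record how often each variable appears in the resulting
sum. The program computes $\min_{\beta\in\calB}\langle\beta,c\rangle$.

Take a program for the joined instance, with all other costs set to zero. We first
pass to its lower envelope, as in~\cite{js}: every minimum whose operands differ at
$c=\one$ is replaced by the smaller operand. By continuity, this does not change the
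output near~$\one$. Afterwards $\langle\beta,\one\rangle$ is the same for all
$\beta\in\calB\cup\calF^r$. Therefore
$\min_{\beta\in\calB}\langle\beta,a\rangle=\min_{f\in\calF^r}\langle f,a\rangle$ for all
small vectors~$a$, which means that $\calB$ and $\calF^r$ have the same convex hull.
The elements of $\calF^r$ are vertices of a cube $[1,2]\times\cdots\times[1,2]$. So they
are extreme points of this hull, and they are its only integer points. Hence
$\calB=\calF^r$.

We now remove the remaining minima one at a time. This is the gate elimination
argument for Sidon sets~\cite{schnorr,gs}, applied to a product of such sets. We
maintain non-empty sets $\calF_1,\ldots,\calF_r$, all initially equal to~$\calF$, such
that
\[
\calF_1\times\cdots\times\calF_r\ \subseteq\ \calB\ \subseteq\ \calF^r.
\]
The operands of the first minimum are sums of variables. Let $u$ and $v$ be their
coefficient vectors. Replacing the minimum by one of its operands can only
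shrink~$\calB$, and it changes nothing if $u=v$. Otherwise put $d=v-u$, and choose a
copy $i$ whose part $d_i$ of $d$ is not zero.

Suppose that we keep~$v$. A vector $\beta$ that disappears from $\calB$ was produced
by choosing $u$ at some occurrence of this minimum. Choosing $v$ at that occurrence
shows that $\beta+d$ was in $\calB\subseteq\calF^r$. Thus $\beta_i$ and $\beta_i+d_i$
both lie in~$\calF$. By~(\ref{eq:sidon}), all vectors that disappear have the same part
$\beta_i=f^*$. If none disappears, the invariant holds as it is. If
$\calF_i\ne\{f^*\}$, we restore it by deleting $f^*$ from~$\calF_i$. If
$\calF_i=\{f^*\}$, we keep $u$ instead of~$v$. By the same argument, any vector that
disappears then has $\beta_i=f^*+d_i\notin\calF_i$, and no deletion is needed.

Each step removes one minimum and at most one element of one set~$\calF_i$. When no
minimum is left, $\calB$ is a single vector, so every $\calF_i$ is a singleton. The
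program therefore had at least $r(p^2q-1)$ minima.

Given $n$ and $m$, we take $q=\lfloor m/2\rfloor$, so that $\lambda=O(\log m)$, and
\[
p=\min\Big\{\Big\lfloor\frac m8\Big\rfloor,\Big\lfloor\frac{n-1}{8\lambda}\Big\rfloor\Big\},
\qquad r=\Big\lfloor\frac{n}{8p\lambda+1}\Big\rfloor.
\]
If $m$ and $n/\log m$ are large enough, then $p,r\ge1$, and the number $2p+q+2\ell+1$
of positions is at most~$m$. We fill up with single-string instances and constant
positions, all of cost zero. As $r(p^2q-1)=\Omega(nmp/\lambda)$, the next theorem
follows.

\begin{theorem}
\label{thm:dp}
There is a constant $K$ such that, for all $m\ge K$ and $n\ge K\log m$, some tuple of
$n$ strings of length $m$ over an alphabet of size $n$ has the following property:
every $(\min,+)$ program that solves the weighted OFA problem for this tuple takes
$\Omega(nm\min\{n,m\}/\log^2m)$ minima.
\end{theorem}

\section{A matching algorithm}
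\label{sec:algo}
For $m\ge n$, the algorithm of~\cite{ep} matches the bounds of
Theorems~\ref{thm:bmm} and~\ref{thm:dp} up to lower-order factors. To match them for
$m<n$, we skip the table entries that are never needed.

Let $\lo_k(i)$ and $\hi_k(i)$ be the first and last index of the run of $\pr(1,n,k)$
that contains~$S_i$, and let $\run_k(i)$ be the number of that run in the list. Two
scans per position give all these values in $O(nm)$ time. Call a pair $(i,i')$
\emph{relevant} if it is $(1,n)$, or if $i'=\hi_k(i)$ or $i=\lo_k(i')$ for some~$k$.
There are at most $\min\{2nm+1,n^2\}$ relevant pairs. For any $i<i'$ and
$k\in\unc(i,i')$, the list $\pr(i,i',k)$ starts with $(i,\hi_k(i))$, ends with
$(\lo_k(i'),i')$, and otherwise consists of runs of $\pr(1,n,k)$. All of these pairs
are relevant. So (\ref{eq:dawson}) can be restricted to relevant pairs, and it then
takes $O(nm\min\{n,m\})$ minima.

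It remains to evaluate each sum in constant time. Write
$g(i,i')=G(\{i,\ldots,i'-1\})$. We keep tables $\Suf(i,k)=g(i,\hi_k(i))$ and
$\Pre(i,k)=g(\lo_k(i),i)$, and a table $\Sum(k,j)$ with the total gain of the first $j$
runs of $\pr(1,n,k)$. By~(\ref{eq:gain}), for $i<i'$,
\begin{equation}
\begin{split}
g(i,i')=\max_{k\in\unc(i,i')}\Big(&(\run_k(i')-\run_k(i))\cdot\com_w(i,i')-\cchoice(k)\\
&+\Suf(i,k)+\Pre(i',k)\\
&+\Sum(k,\run_k(i')-1)-\Sum(k,\run_k(i))\Big).
\end{split}
\label{eq:fast}
\end{equation}
A position $k$ is in $\com(i,i')$ exactly if $\run_k(i)=\run_k(i')$. Hence
$\com_w(i,i')$, and then the maximum in~(\ref{eq:fast}), can be found in $O(m)$ time.

\begin{algorithm}[t]
\caption{Computing the gains of the relevant pairs}\label{alg:ofa}
\KwData{strings $S_1,\ldots,S_n$ of length $m$ and the costs}
\KwResult{$g(1,n)$ and the tables $\Suf$, $\Pre$ and $\Sum$}
compute $\lo$, $\hi$ and $\run$, and set $\Sum(k,0)\gets0$ for all $k$\;
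list the distinct relevant pairs $(i,i')$ by increasing $i'$, breaking ties by
decreasing~$i$\;
\ForEach{pair $(i,i')$ in this order}{
  $g\gets0$ if $i=i'$, and $g\gets$ the right-hand side of~(\ref{eq:fast}) otherwise\;
  \For{$k\gets1$ \KwTo $m$}{
    \lIf{$i'=\hi_k(i)$}{$\Suf(i,k)\gets g$}
    \lIf{$i=\lo_k(i')$}{$\Pre(i',k)\gets g$}
    \If{$i'=\hi_k(i)$ and $i=\lo_k(i')$}{
      $\Sum(k,\run_k(i))\gets\Sum(k,\run_k(i)-1)+g$\;
    }
  }
}
\end{algorithm}

Algorithm~\ref{alg:ofa} gives the details. Its list of pairs is obtained by radix sort
in $O(nm)$ time and space. When $(i,i')$ is processed, every table entry
in~(\ref{eq:fast}) belongs to pairs that end before~$i'$, or to a pair that ends at
$i'$ and starts after~$i$. These entries have therefore been filled. Each pair takes
$O(m)$ time, and the tables occupy $O(nm)$ words.

The FA itself is built from the top, as in~\cite{dawson,ep}. For the current pair
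$(i,i')$, starting with $(1,n)$, we create a path that tests the positions of
$\com(i,i')$ not yet tested. If $i<i'$, we evaluate~(\ref{eq:fast}) again, branch on a
maximizing position~$k$, and continue with the runs of $\pr(i,i',k)$. At most $2n-1$
pairs occur, so this takes $O(nm)$ time. We have shown the following.

\begin{theorem}
\label{thm:algo}
The OFA problem and the weighted OFA problem can be solved in $O(nm\min\{n,m\})$ time
and $O(nm)$ space by a combinatorial algorithm. Moreover, every tuple has a $(\min,+)$
program with $O(nm\min\{n,m\})$ minima.
\end{theorem}

\section{Conclusions}
\label{sec:conc}
We have shown that $nm\min\{n,m\}$ is the complexity of constructing optimal factoring
automata, up to lower-order factors, in two settings. For combinatorial algorithms this
rests on the BMM conjecture. For $(\min,+)$ programs that solve the weighted problem
over a large alphabet it is unconditional. Neither bound applies to algebraic
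algorithms. Those are limited by Theorem~\ref{thm:exponent}: on square instances, their
exponent cannot be smaller than that of the maximum-weight triangle problem with
weights bounded by the number of vertices.

Equation~(\ref{eq:inner}) shows that the table of values $D(i,i')$ even contains an
entire $(\max,+)$ matrix product. We do not know a converse reduction from the OFA
problem to such products that preserves the exponent. The obstacle is the first term
of~(\ref{eq:fast}), which depends on all three of $i$, $i'$ and~$k$.

\end{document}
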